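\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Sub}{\mathrm{Sub}}

\title{A Second-Moment Proof for Jump-Start Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jump-Start Reinforcement Learning (JSRL) lets a guide-policy begin each episode and trains a second policy to finish it. Uchendu et al.\ proved that if the guide covers the states of an optimal policy within a factor $C$, then $T$ episodes give suboptimality $O(CH^{5/2}S^{1/2}A/T^{1/2})$ in a tabular problem with horizon $H$, $S$ states and $A$ actions. They proved a corresponding bound for general function approximation. Both rates rest on the regret analysis of the contextual bandit algorithm FALCON+. In this paper, we prove both rates, along with the underlying bound for an arbitrary bandit oracle, in about one page and without invoking any earlier result. The proof uses a telescoping sum, the Cauchy--Schwarz inequality and the variance of an average. It also improves $C$ to $\sqrt{C}$ in both rates.
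\end{abstract}

\section{Introduction}

An agent that explores at random may need exponentially many episodes to see its first reward \citep{koenig}. A prior policy can remove this obstacle by carrying the agent to the states that matter. Jump-Start Reinforcement Learning (JSRL), due to \citet{jsrl}, hands control from such a guide-policy to the learner at a step that moves earlier as training proceeds. Their main theorem (Theorem~4.3, formalized in their Theorem~A.3 and its corollaries) says that a suitable training procedure then has polynomial sample complexity, with no need for optimism.

Their proof has two parts. A short reduction turns the problem into one contextual bandit per step. The regret theorem for FALCON+ \citep{falcon} then supplies the rates, and nearly all of the work lies inside that theorem. We ask how much of this work the conclusion needs.

Our proof removes it with two observations. First, only the final policy is scored, so the learner may act uniformly at the hand-over step, which makes the samples independent. Second, a greedy choice is unchanged when all scores at a state are divided by the same number. In a tabular problem we may therefore divide the total return of each action by its \emph{expected} number of visits, although the learner does not know this number. The result is an unbiased estimate whose error is a one-line variance calculation.

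The complete proof is in Appendix~\ref{app:proof}. It keeps the assumptions of \citet{jsrl} and gives bounds that are at least as strong. We also include a short lower bound, so that the word ``near-optimal'' in the theorem can be checked without consulting another paper.

\section{Related Work}

\textbf{Learning backward from a roll-in distribution.} As \citet{jsrl} point out, the version of JSRL that they analyze is Policy Search by Dynamic Programming (PSDP) \citep{psdp}. Its guarantee is usually derived from the performance difference lemma \citep{kl}, and \citet{scherrer} gives a very short derivation with Bellman operators. Our telescoping step is this classical argument written out directly. Changing measure inside an $L_p$ norm, which produces $\sqrt C$, is also standard \citep{munos}.

\textbf{Sample complexity of PSDP.} Uniform actions at the hand-over step appear in two lines of work. One maximizes an importance-weighted return and applies concentration uniformly over a policy class \citep{homer,kls,li}. The other fits a $Q$-function by regression and acts greedily \citep{vox,rf}. These are the works closest to ours. Our tabular update is that of \citet{homer} with the class of all deterministic rules, and our regression update belongs to the second line. What we add is an analysis that treats the former as a case of the latter and needs only second moments.

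\textbf{Plug-in decision rules.} The inequality that bounds the loss of a greedy rule by its squared prediction error is due to \citet[Section~6.1]{offset}. Replacing a random count by its expectation, in a rule that only compares totals, is a device from the analysis of histogram classifiers \citep[Chapter~9]{dgl}. We borrow both ideas and prove what we use.

\section{Preliminaries}

Consider a Markov decision process (MDP) with steps $h=0,\dots,H-1$ and rewards $r_h\in[0,1]$. Transitions and reward distributions may depend on $h$. A policy $\pi=(\pi_0,\dots,\pi_{H-1})$ is a sequence of possibly randomized rules. We write $J(\pi)$ for its expected total reward and $\pi^\star$ for an optimal policy. The function $Q_h^\pi(s,a)$ is the mean of $r_h+\dots+r_{H-1}$ when action $a$ is taken in state $s$ at step $h$ and $\pi$ is followed afterwards. It depends only on the rules $\pi_{h+1},\dots,\pi_{H-1}$.

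The learner is given a guide-policy $\pi^g$ and $T$ episodes. We take $n=T/H$ to be an integer; otherwise round it down. If the learner outputs $\pi$, its suboptimality is
\[
\Sub=\E\bigl[J(\pi^\star)-J(\pi)\bigr],
\]
where the expectation is over training. We write $A$ for the number of actions when it is finite. In the tabular case, $S$ is any bound on the number of states that the guide can reach at a single step.

A \emph{regression oracle with error $\cE$} takes $n$ independent trajectories of any policy $\rho$ and returns functions $\widehat Q_h$ such that
\[
\E\bigl[(\widehat Q_h(s,a)-Q^\rho_h(s,a))^2\bigr]\le\cE(n)\qquad\text{for each }h.
\]
This expectation is over the data and over an independent pair $(s,a)$ generated by $\rho$ at step $h$. As in \citet{jsrl}, general function approximation means access to such an oracle.

\section{Jump-Starting with Uniform Actions}

We first explain why uniform actions suffice, and then give the algorithm and its guarantees.

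\subsection{Learning One Step at a Time}

Suppose that the rules after step $h$ have been learned and frozen. The guide supplies a state at step $h$, the learner picks an action, and the frozen rules produce a return. This is a contextual bandit. An algorithm such as FALCON+ must earn reward while it learns, so it adapts its actions to its data, and its analysis must control that adaptation. The suboptimality of JSRL does not count reward lost in training. The learner can thus spend a whole stage sampling and make one greedy update at the end.

\subsection{Algorithm}

Algorithm~\ref{alg:main} is JSRL with guide-steps $H-1,\dots,0$ and a fixed number of episodes per stage, which is the schedule analyzed by \citet{jsrl}. Their main theorem leaves the training procedure free to be chosen. We consider three choices, of which the first gives their Algorithm~2.
\begin{enumerate}
\item[(a)] \textbf{Bandit update.} A contextual bandit algorithm selects a rule $\sigma^i$ for episode $i$, plays $a^i\sim\sigma^i(s^i)$ and receives reward $G^i$. Set $\pi_h=\frac1n\sum_{i}\sigma^i$.
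\item[(b)] \textbf{Regression update.} Draw each $a^i$ uniformly. Obtain $\widehat Q_h$ from the regression oracle, and let $\pi_h(s)$ maximize $\widehat Q_h(s,\cdot)$.
\item[(c)] \textbf{Tally update.} Draw each $a^i$ uniformly. Let $\pi_h(s)$ maximize the total return
\[
N(s,a)=\sum_{i=1}^n G^i\,\mathbf 1\{s^i=s,\ a^i=a\}.
\]
\end{enumerate}
Ties are broken by a fixed ordering of the actions.

\begin{algorithm}[ht]
\caption{JSRL with a fixed backward schedule}\label{alg:main}
\begin{algorithmic}[1]
\For{$h=H-1,\dots,0$}
  \For{$i=1,\dots,n$}
    \State Follow $\pi^g$ at the steps before $h$, arriving at a state $s^i$.
    \State Take an action $a^i$, then follow $\pi_{h+1},\dots,\pi_{H-1}$.
    \State Record the return $G^i=r_h+\dots+r_{H-1}$.
  \EndFor
  \State Set $\pi_h$ by update (a), (b) or (c).
\EndFor
\State \Return $\pi=(\pi_0,\dots,\pi_{H-1})$.
\end{algorithmic}
\end{algorithm}

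\subsection{Theoretical Analysis}

We begin with a benchmark for general function approximation. It is proved in Appendix~\ref{app:lower} and plays no part in the upper bounds.

\begin{proposition}\label{prop:lower}
Let $\cE(n)=Kn^{-\alpha}$ with $K>0$ and $0<\alpha\le1$. Suppose that $2\le A\le T$ and $A^\alpha\cE(T)\le1$. There is a family of MDPs with $H=1$, sharing a regression oracle with error $\cE$, such that every learner that uses $T$ episodes has $\Sub\ge\frac19\sqrt{A^\alpha\cE(T)}$ on some member.
\end{proposition}

The upper bounds use the coverage condition of \citet[Assumption~4.2]{jsrl}.

\begin{assumption}[Coverage]\label{as:cover}
There is a feature map $\phi$ such that policies and their $Q$-functions depend on the state $s$ only through $x=\phi(s)$. Let $\mu_h$ and $\mu_h^\star$ be the laws of the feature at step $h$ under $\pi^g$ and $\pi^\star$, respectively. Then $\mu^\star_h\le C\mu_h$ for every $h$.
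\end{assumption}

Both laws have mass one, so $C\ge1$. In the tabular case $\phi$ is the identity.

\begin{theorem}[Informal]\label{thm:informal}
Under Assumption~\ref{as:cover}, Algorithm~\ref{alg:main} attains suboptimality at most $\sqrt{2C}\,H^{5/2}S^{1/2}A/T^{1/2}$ in a tabular MDP, and at most $H\sqrt{2CA\,\cE(T/H)}$ with general function approximation.
\end{theorem}

The corresponding rates of \citet{jsrl} are $O(CH^{5/2}S^{1/2}A/T^{1/2})$ and $\widetilde O\bigl(CH\sqrt{A\,\cE(T/H)}\bigr)$. Both follow because $\sqrt C\le C$, and any lower bound that they match is matched by ours. For $\cE(n)=Kn^{-\alpha}$, our second bound equals $\sqrt{2C}\,H^{1+\alpha/2}\sqrt{A\,\cE(T)}$. By Proposition~\ref{prop:lower}, its dependence on $T$ is optimal, and for $\alpha=1$ the whole bound is optimal in the worst case up to a factor $O(\sqrt C H^{3/2})$. Appendix~\ref{app:upper} gives the formal statement, which includes the bound for an arbitrary bandit oracle.

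\section{Comparison with Existing Proofs}

Every proof that we know passes from one step to $H$ steps by some form of telescoping. The proofs differ in what they need in order to solve a single step, as Table~\ref{tab:compare} shows. Our proof has no adaptive sampling to analyze, no tail inequality, no union bound and no separate treatment of rarely visited states. One inequality gives both rates.

\begin{table}[ht]
\centering\small
\begin{tabular}{p{0.24\linewidth}p{0.29\linewidth}p{0.37\linewidth}}
\toprule
Route & Rate with a regression oracle & Tabular rate\\
\midrule
\citet{jsrl} & Regret theorem for FALCON+ & The same theorem, with a guarantee for tabular regression\\[3pt]
Importance-weighted PSDP & Not addressed & Exponential tail bound, with a union bound over $A^S$ rules\\[3pt]
Regression-based PSDP & Bound on the loss of a greedy rule & The same bound, with a generalization bound for least squares\\[3pt]
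This paper & Bound on the loss of a greedy rule & The same bound, with the variance of an average\\
\bottomrule
\end{tabular}
\caption{What each route needs beyond the reduction to a single step.}
\label{tab:compare}
\end{table}

\section{Conclusion}

The sample complexity guarantee for JSRL follows from first and second moments. In a tabular problem it is enough to try actions uniformly where the guide stops and to keep the action with the largest total return. This rule is greedy for an unbiased estimate of the $Q$-function, so the argument for general function approximation applies to it unchanged.

\section{Limitations}

The simplification lies in the proof of the rates. The reduction to an abstract bandit oracle was already a few lines long \citep{psdp,scherrer}, and we claim no new idea for that part. We obtain the rates by choosing the training procedure, as the main theorem permits; a statement about FALCON+ itself still needs its regret bound. The rates hold in expectation and do not control reward lost during training. Finally, our tabular bound has the same factor $A$ as the original theorem. The longer argument through exponential tails gives $\sqrt{A\log A}$ in its place.

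\begin{thebibliography}{99}

\bibitem[Agarwal et~al.(2012)]{agarwal}
A.~Agarwal, M.~Dud\'ik, S.~Kale, J.~Langford, and R.~E. Schapire.
Contextual bandit learning with predictable rewards. In \emph{AISTATS}, 2012.

\bibitem[Bagnell et~al.(2003)]{psdp}
J.~A. Bagnell, S.~Kakade, A.~Y. Ng, and J.~Schneider.
Policy search by dynamic programming. In \emph{NeurIPS}, 2003.

\bibitem[Beygelzimer and Langford(2009)]{offset}
A.~Beygelzimer and J.~Langford.
The offset tree for learning with partial labels. In \emph{KDD}, 2009. Section numbers refer to arXiv:0812.4044.

\bibitem[Devroye et~al.(1996)]{dgl}
L.~Devroye, L.~Gy\"orfi, and G.~Lugosi.
\emph{A Probabilistic Theory of Pattern Recognition}. Springer, 1996.

\bibitem[Kakade and Langford(2002)]{kl}
S.~Kakade and J.~Langford.
Approximately optimal approximate reinforcement learning. In \emph{ICML}, 2002.

\bibitem[Koenig and Simmons(1993)]{koenig}
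S.~Koenig and R.~G. Simmons.
Complexity analysis of real-time reinforcement learning. In \emph{AAAI}, 1993.

\bibitem[Krishnamurthy et~al.(2025)]{kls}
A.~Krishnamurthy, G.~Li, and A.~Sekhari.
The role of environment access in agnostic reinforcement learning. In \emph{COLT}, 2025. arXiv:2504.05405.

\bibitem[Li(2026)]{li}
G.~Li.
The sample complexity of policy learning with $\mu$-resets. arXiv:2608.07772, 2026.

\bibitem[Mhammedi et~al.(2023)]{vox}
Z.~Mhammedi, A.~Block, D.~J. Foster, and A.~Rakhlin.
Efficient model-free exploration in low-rank MDPs. arXiv:2307.03997, 2023.

\bibitem[Misra et~al.(2020)]{homer}
D.~Misra, M.~Henaff, A.~Krishnamurthy, and J.~Langford.
Kinematic state abstraction and provably efficient rich-observation reinforcement learning. In \emph{ICML}, 2020. arXiv:1911.05815.

\bibitem[Munos(2007)]{munos}
R.~Munos.
Performance bounds in $L_p$-norm for approximate value iteration. \emph{SIAM Journal on Control and Optimization}, 46(2), 2007.

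\bibitem[Rohatgi and Foster(2025)]{rf}
D.~Rohatgi and D.~J. Foster.
Necessary and sufficient oracles: Toward a computational taxonomy for reinforcement learning. arXiv:2502.08632, 2025.

\bibitem[Scherrer(2014)]{scherrer}
B.~Scherrer.
Approximate policy iteration schemes: A comparison. In \emph{ICML}, 2014. arXiv:1405.2878.

\bibitem[Simchi-Levi and Xu(2022)]{falcon}
D.~Simchi-Levi and Y.~Xu.
Bypassing the monster: A faster and simpler optimal algorithm for contextual bandits under realizability. \emph{Mathematics of Operations Research}, 2022. arXiv:2003.12699.

\bibitem[Uchendu et~al.(2023)]{jsrl}
I.~Uchendu, T.~Xiao, Y.~Lu, B.~Zhu, M.~Yan, J.~Simon, M.~Bennice, C.~Fu, C.~Ma, J.~Jiao, S.~Levine, and K.~Hausman.
Jump-start reinforcement learning. In \emph{ICML}, 2023. arXiv:2204.02372.

\end{thebibliography}

\appendix
\section{Theoretical Analysis}

\subsection{Setup and Notation}

Under Assumption~\ref{as:cover} the learner works with features, so we write rules, $Q$-functions and predictors as functions of $x=\phi(s)$, and we put $x^i=\phi(s^i)$. For a distribution $\mu$ and a function $g$, let $\mu[g]$ be the mean of $g$ under $\mu$. For a rule $\sigma$, let $Q(x,\sigma)$ be the mean of $Q(x,a)$ over $a\sim\sigma(x)$. In infinite spaces we adopt the usual conventions that all functions are measurable and that maxima over actions are attained.

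\subsection{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

We hide one good action in each state, as is customary in contextual bandit lower bounds \citep{agarwal}. Take $S=\lceil4T/A\rceil\le5T/A$ equally likely states, and put $\delta=\sqrt{\cE(S)}$. Then $A^\alpha\cE(T)/5\le\delta^2\le1$. In state $x$, an unknown action $\theta(x)$ pays $\delta$ and every other action pays $0$. Since $H=1$, every guide has $C=1$.

The oracle predicts $\delta$ at the pairs that it has seen pay, and $0$ elsewhere. If the data policy generates the pair $(x,\theta(x))$ with probability $p_x$, then, using $p(1-p)^n\le\min\{p,1/n\}$, the error is
\[
\delta^2\sum_xp_x(1-p_x)^n\le\delta^2\min\{1,S/n\}\le\delta^2(S/n)^\alpha=\cE(n).
\]

Now draw the actions $\theta(x)$ independently and uniformly, and fix $x$. Rerun the learner, with the same states and internal randomness, on the problem in which $x$ pays nothing. List the actions that it tries at $x$, together with the action that its output policy draws at $x$. The list is independent of $\theta(x)$ and has expected length $T/S+1\le3A/4$, so it misses $\theta(x)$ with probability at least $1/4$. In that event the true run coincides with the rerun and ends with a wrong action at $x$. Averaging over $x$ and $\theta$ shows that some $\theta$ has $\Sub\ge\delta/4\ge\frac19\sqrt{A^\alpha\cE(T)}$. \qed

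\subsection{Upper Bounds}\label{app:upper}

Update (a) uses the following assumption, which allows any action space.

\begin{assumption}[Bandit oracle]\label{as:bandit}
When the bandit algorithm is run for $n$ rounds with independent contexts of law $\mu$ and rewards in $[0,R]$ of mean $q(x,a)$, its rules satisfy
\[
\E\,\frac1n\sum_{i=1}^n\mu\Bigl[\max_aq(\cdot,a)-q(\cdot,\sigma^i)\Bigr]\le f(n,R).
\]
\end{assumption}

\citet{jsrl} define $f$ as a bound on total regret, and substitute bounds on average regret when deriving their corollaries. A bound on the total also bounds the average, so Assumption~\ref{as:bandit} covers both readings.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:cover} hold, and run Algorithm~\ref{alg:main} for $T=nH$ episodes.
\begin{enumerate}
\item[(a)] Under Assumption~\ref{as:bandit}, the bandit update gives
\[
\Sub\le C\sum_{h=0}^{H-1}f(T/H,\,H-h).
\]
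\item[(b)] With $A$ actions and a regression oracle with error $\cE$, the regression update gives
\[
\Sub\le H\sqrt{2CA\,\cE(T/H)}.
\]
\item[(c)] In a tabular MDP, the tally update gives
\[
\Sub\le\sqrt{2C}\,H^{5/2}S^{1/2}A/T^{1/2}.
\]
\end{enumerate}
\end{theorem}

Part (a) is Theorem~A.3 of \citet{jsrl}, so their corollaries for particular bandit algorithms follow from it by the same substitutions. Parts (b) and (c) give the two rates of their Theorem~4.3 without any bandit algorithm.

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:proof}

\begin{proof}
Let $\pi$ be the output. Write $Q_h=Q^\pi_h$ and
\[
\Delta_h(x)=\max_aQ_h(x,a)-Q_h(x,\pi_h)\ge0 .
\]
Let $J_h$ be the value of the policy that follows $\pi^\star$ before step $h$ and $\pi$ from step $h$ on, so that $J_0=J(\pi)$ and $J_H=J(\pi^\star)$. The policies defining $J_h$ and $J_{h+1}$ differ only at step $h$, where the feature has law $\mu_h^\star$. Hence
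\[
J_{h+1}-J_h=\mu^\star_h\bigl[Q_h(\cdot,\pi^\star_h)-Q_h(\cdot,\pi_h)\bigr]\le\mu_h^\star[\Delta_h].
\]
Sum over $h$ and average over training. For $p\in\{1,2\}$, using Cauchy--Schwarz when $p=2$ and then $\mu_h^\star\le C\mu_h$, we get
\begin{equation}\label{eq:main}
\Sub\le\sum_{h=0}^{H-1}\bigl(\E\,\mu^\star_h[\Delta_h^p]\bigr)^{1/p}\le\sum_{h=0}^{H-1}\bigl(C\,\E\,\mu_h[\Delta_h^p]\bigr)^{1/p}.
\end{equation}

To bound term $h$, condition on the stages completed before stage $h$. They determine $\pi_{h+1},\dots,\pi_{H-1}$, and hence $Q_h$. In stage $h$ the features $x^i$ are then independent with law $\mu_h$, and the return $G^i\in[0,H-h]$ has mean $Q_h(x^i,a^i)$ given $x^i$, $a^i$ and the earlier episodes. The estimates below hold under this conditioning, and therefore also without it.

\medskip\noindent\emph{(a)} Since $Q_h(x,\sigma)$ is linear in $\sigma$, the quantity $\mu_h[\Delta_h]$ is exactly the average regret of $\sigma^1,\dots,\sigma^n$. Its expectation is at most $f(n,H-h)$. Apply \eqref{eq:main} with $p=1$.

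\medskip\noindent\emph{(b)} Suppose that $\pi_h$ is greedy for a function $\widehat Q$, and put $e=Q_h-\widehat Q$. Fix $x$ with $\Delta_h(x)>0$, let $a=\pi_h(x)$, and let $b\ne a$ maximize $Q_h(x,\cdot)$. Since $\widehat Q(x,a)\ge\widehat Q(x,b)$, we have $\Delta_h(x)\le e(x,b)-e(x,a)$, and so $\Delta_h(x)^2\le2\sum_{a'}e(x,a')^2$. Writing $\nu$ for the law of a feature drawn from $\mu_h$ and an independent uniform action, we obtain
\begin{equation}\label{eq:greedy}
\mu_h[\Delta_h^2]\le2A\,\nu\bigl[(\widehat Q-Q_h)^2\bigr].
\end{equation}
At step $h$, the policy that collects the data of this stage has feature--action law $\nu$ and $Q$-function $Q_h$. For the oracle's predictor, the right side of \eqref{eq:greedy} thus has expectation at most $2A\,\cE(n)$. Apply \eqref{eq:main} with $p=2$.

\medskip\noindent\emph{(c)} On the states with $\mu_h(x)>0$, the only ones that enter \eqref{eq:greedy}, define
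\[
\widehat Q(x,a)=\frac{N(x,a)}{n\,\nu(x,a)}=\frac1n\sum_{i=1}^n\frac{G^i\,\mathbf 1\{x^i=x,\ a^i=a\}}{\nu(x,a)}.
\]
Because $\nu(x,a)=\mu_h(x)/A$ does not depend on $a$, the tally rule is greedy for $\widehat Q$. The $n$ summands are independent, with mean $Q_h(x,a)$ and second moment at most $H^2/\nu(x,a)$. Therefore
\[
\E\,\nu\bigl[(\widehat Q-Q_h)^2\bigr]\le\sum_{x,a}\nu(x,a)\,\frac{H^2}{n\,\nu(x,a)}\le\frac{SAH^2}{n}.
\]
Now \eqref{eq:greedy} and \eqref{eq:main} with $p=2$ give $\Sub\le H\sqrt{2CSA^2H^2/n}$, which is the claim because $n=T/H$.
\end{proof}

\begin{remark}
Coverage is used once per step, in \eqref{eq:main}. If only $\mu_h^\star\le C(h)\mu_h$ is assumed, the proof holds with $C(h)$ in term $h$. For $p=1$, inequality \eqref{eq:main} also holds before averaging over training. A regret bound that holds surely, or on some event, therefore gives the bound of part (a) on $J(\pi^\star)-J(\pi)$ in the same sense.
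\end{remark}

\end{document}
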